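\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\uQ}{\underline{\mathfrak{Q}}}
\newcommand{\Nodes}{\mathtt{Nodes}}

\begin{document}

\title{A short proof of the convergence of Stochastic Dynamic Cutting Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the almost sure convergence of
StoDCuP (Stochastic Dynamic Cutting Plane), the variant of Stochastic Dual
Dynamic Programming, due to Guigues and Monteiro, that linearizes costs and
constraints as well as cost-to-go functions. By Dini's argument, the increments
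of the cutting plane models vanish uniformly. The residual at a node of the
scenario tree is at most such an increment whenever the node is sampled. Hence
the residuals vanish at all nodes, and one chain of inequalities finishes the
proof. No Lipschitz constant and no law of large numbers is used. The theorem is
obtained under relatively complete recourse, without the original interiority
assumptions, and the same proof applies to Inexact StoDCuP with vanishing errors.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic programming, SDDP, StoDCuP, almost sure
convergence.

\noindent\textbf{AMS subject classifications:} 90C15, 90C25.

\section{Introduction}

Multistage stochastic convex programs are often solved by Stochastic Dual Dynamic
Programming (SDDP) \cite{PP}, which refines cutting plane models \cite{Kelley} of
the cost-to-go functions along randomly sampled scenarios. Its almost sure
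convergence is proved in \cite{PG} for linear programs and in \cite{GLP,G16} for
nonlinear convex programs. In StoDCuP (Stochastic Dynamic Cutting Plane), Guigues
and Monteiro \cite{GM} also replace the cost and constraint functions by cutting
plane models. Every subproblem is then a linear program, but the trial points may
be infeasible. Their main result, \cite[Theorem 3.9]{GM}, is the almost sure
convergence of this method. Its proof follows \cite{GLP,G16}, and most of the
effort goes into two tasks:
\begin{itemize}
\item[(i)] Cuts are tight for the models of iteration $k$, whereas decisions are
computed with those of iteration $k-1$. To pass from one to the other, all models
are shown to share a Lipschitz constant, and \cite[Lemma 5.2]{GLP} is applied
along the iterations that visit a given node.
\item[(ii)] The remaining iterations are handled separately, by showing that a
randomly indexed subsequence of the samples is independent and identically
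distributed and applying the strong law of large numbers.
\end{itemize}

We know of no other proof for StoDCuP, but there are several other analyses of
SDDP. Akian, Chancelier, and Tran \cite{ACT1,ACT2} obtain uniform convergence of
the models from the Arzel\`a--Ascoli theorem and then argue at accumulation
points; they treat deterministic problems and deterministically selected
scenarios. Complexity bounds based on Lipschitz estimates are given in
\cite{Lan,ZS,FL}. The most direct treatment of random sampling that we know is
that of Lecl\`ere \cite{Lec}, who adapts an analysis of real-time dynamic
programming \cite{EMGM}. He observes that a cut raises the model by the one-step
Bellman residual, and turns this into the growth of a bounded potential by a
volume or covering estimate. This yields rates. It requires uniformly Lipschitz
cuts, as in (i), and feasible trial points, which StoDCuP does not provide.

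In this paper, tasks (i) and (ii) are each replaced by an argument of a few lines:
\begin{itemize}
\item The models increase to a finite convex function on a polytope. Such a
function is upper semicontinuous, so the convergence is uniform and the increments
of the models tend to zero (Lemma~\ref{lm:polytope}). We need no bound on the
slopes of the cuts, no equicontinuity, and no volume or covering estimate.
\item The residual at a node is determined before the scenario is drawn, and with
a fixed positive probability it is at most an increment of a model. Looking at the
first iteration at which it is large shows that it vanishes along the whole
sequence (Lemma~\ref{lm:sampling}). This is done before the induction on the
stages, which is then deterministic and reduces to the chain of inequalities
\eqref{eq:chain}.
\end{itemize}
We recover all of \cite[Theorem 3.9]{GM}, under weaker assumptions that allow
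non-Lipschitz cost-to-go functions.

The tools are classical, and we prove them in full. Lemma~\ref{lm:polytope}
combines a theorem of Gale, Klee, and Rockafellar \cite{GKR} with Dini's theorem.
Lemma~\ref{lm:sampling} is an elementary relative of L\'evy's conditional
Borel--Cantelli lemma, proved like the ``lemma for events'' in \cite{Loeve}. The
use of residuals is shared with \cite{Lec,EMGM}, and the induction at accumulation
points with \cite{ACT1,ACT2}. Polyhedrality has also been used to weaken the
assumptions for linearly constrained SDDP \cite[Remark 4.5]{GLT} and, through the
values of the cuts at the vertices, to prove termination of a Benders method
\cite[Proposition 2]{GPU}. Our contribution is to combine these ideas so that no
quantitative estimate is needed.

Section~\ref{sec:stodcup} recalls StoDCuP and proves its convergence
(Theorem~\ref{th:main}). Section~\ref{sec:inexact} deals with inexact solutions of
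the subproblems. Results of \cite{GM} are numbered as in the arXiv version, and
none of them is used in the proofs.

Our terminology is as follows:
\begin{itemize}
\item A polytope is a nonempty compact polyhedron.
\item A linearization of $\phi:P\to\R$ at $y\in P$ is an affine function $\ell$
with $\ell\le\phi$ on $P$ and $\ell(y)=\phi(y)$. We write $\ell_\phi(\cdot;y)$ for
any such function.
\end{itemize}

\section{The StoDCuP (Stochastic Dynamic Cutting Plane) algorithm}
\label{sec:stodcup}

\subsection{Problem formulation and assumptions}

Let $x_0\in\R^d$, $\cX_0=\{x_0\}$, and $\cX_1,\ldots,\cX_T\subset\R^d$. The problem
is given by its dynamic programming equations: $\cQ_{T+1}\equiv0$ and, for
$t=T,\ldots,1$ and $x\in\cX_{t-1}$,
\begin{equation}\label{eq:dp}
\cQ_t(x)=\mathbb{E}[\fQ_t(x,\xi_t)],\qquad
\fQ_t(x,\xi_t)=\inf\{f_t(u,x,\xi_t)+\cQ_{t+1}(u):u\in X_t(x,\xi_t)\},
\end{equation}
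where
\[
X_t(x,\xi_t)=\{u\in\cX_t:\;A_tu+B_tx=b_t,\;\;g_{ti}(u,x,\xi_t)\le0,\;i=1,\ldots,q\}
\]
and $A_t,B_t,b_t$ are determined by the random vector $\xi_t$. The first stage
problem is \eqref{eq:dp} for $t=1$, and its optimal value is $\cQ_1(x_0)$. We
assume the following.

\medskip
\noindent(H0) The vectors $\xi_1,\ldots,\xi_T$ are independent and have finite
supports, and $\xi_1$ is deterministic.

\smallskip
\noindent(H1) For $t=1,\ldots,T$ and every $\xi$ in the support of $\xi_t$:
\begin{itemize}
\item[1)] $\cX_t$ is a polytope;
\item[2)] on $\cX_t\times\cX_{t-1}$, the functions $f_t(\cdot,\cdot,\xi)$ and
$g_{ti}(\cdot,\cdot,\xi)$ are finite, convex, and continuous, and have a
linearization at every point;
\item[3)] $X_t(x,\xi)\ne\emptyset$ for every $x\in\cX_{t-1}$.
\end{itemize}

\medskip
Assumption (H1)-Sto of \cite{GM} implies (H1). It contains 1). It places
$\cX_t\times\cX_{t-1}$ in the interior of the domains of the proper convex
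functions $f_t(\cdot,\cdot,\xi)$ and $g_{ti}(\cdot,\cdot,\xi)$, where they are
continuous and subdifferentiable \cite[Theorems 10.1 and 23.4]{Rock}. It also
requires 3), and for $t\ge2$ requires it on a neighborhood of $\cX_{t-1}$.

We use the scenario tree of $(\xi_t)$, whose root $n_0$ is at stage $0$ and has a
single child $n_1$. The letters $m,n$ always denote nodes, and $\Nodes(t)$ is the
set of nodes of stage $t$. The children $m\in C(n)$ of a node $n\in\Nodes(t-1)$
correspond one-to-one to the points $\xi_m$ of the support of $\xi_t$, and
$p_m=\Prob(\xi_t=\xi_m)>0$. We write $f_m,g_{mi},A_m,B_m,b_m,X_m,\fQ_m$ for the
objects of stage $t$ evaluated at $\xi_t=\xi_m$. Thus
\begin{equation}\label{eq:average}
\cQ_t=\sum_{m\in C(n)}p_m\fQ_m\qquad\text{for every }n\in\Nodes(t-1).
\end{equation}

The next lemma takes the place of all Lipschitz estimates.

\begin{lemma}\label{lm:polytope}
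Let $P$ be a polytope.
\begin{itemize}
\item[(a)] Every convex function $\phi:P\to\R$ is upper semicontinuous.
\item[(b)] If $\phi^0\le\phi^1\le\cdots$ are continuous convex functions on $P$
whose supremum is finite at every point, then $\max_P(\phi^k-\phi^{k-1})\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\phi\le M$, where $M$ is the largest value of $\phi$ at a vertex. Fix
$x\in P$ and $\lambda\in(0,1)$. If $y\in P$ is close enough to $x$, then
$z=x+(y-x)/\lambda$ lies in $P$. Indeed, among the finitely many inequalities
defining $P$, those active at $x$ hold at $z$ because they hold at $y$, and the
others hold because $z$ is close to $x$. Since $y=(1-\lambda)x+\lambda z$, we get
$\varlimsup_{y\to x}\phi(y)\le(1-\lambda)\phi(x)+\lambda M$. Now let $\lambda\to0$.

(b) The function $\phi=\sup_k\phi^k$ is finite and convex, hence upper
semicontinuous by (a). For $\eta>0$, the sets
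$\{y\in P:\phi(y)-\phi^k(y)\ge\eta\}$ are therefore compact. They decrease with $k$
and have empty intersection, so they are empty for large $k$. Thus
$0\le\phi^k-\phi^{k-1}\le\phi-\phi^{k-1}<\eta$ on $P$ for large $k$.
\end{proof}

\begin{lemma}\label{lm:continuous}
Under (H0) and (H1), $\cQ_t$ is finite, convex, and continuous on $\cX_{t-1}$ for
$t=1,\ldots,T+1$.
\end{lemma}

\begin{proof}
This is clear for $T+1$. Assume it for $t+1$ and let $m\in\Nodes(t)$. The function
$f_m(u,x)+\cQ_{t+1}(u)$ is convex and continuous on the compact convex set
$\{(u,x):x\in\cX_{t-1},\,u\in X_m(x)\}$. Its partial minimum $\fQ_m$ is therefore
convex, and it is finite by (H1)-3). It is lower semicontinuous because its
sublevel sets are projections of compact sets, and upper semicontinuous by
Lemma~\ref{lm:polytope}(a). We conclude with \eqref{eq:average}.
\end{proof}

\subsection{Forward StoDCuP}

After $k$ iterations, the algorithm holds \emph{models} $f_m^k$, $g_{mi}^k$ of
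$f_m$, $g_{mi}$ on $\cX_t\times\cX_{t-1}$, for $m\in\Nodes(t)$ and $t=1,\ldots,T$,
and models $\cQ_t^k$ of $\cQ_t$ on $\cX_{t-1}$, for $t=2,\ldots,T$. Each model is a
maximum of finitely many affine functions. Nodes with the same stage and the same
realization $\xi_m$ share their models. We set $\cQ_{T+1}^k\equiv0$ and, for
$m\in\Nodes(t)$ and $x\in\cX_{t-1}$,
\begin{equation}\label{eq:lp}
\uQ_m^k(x)=\min\{f_m^k(u,x)+\cQ_{t+1}^k(u):\;u\in\cX_t,\;A_mu+B_mx=b_m,\;
g_{mi}^k(u,x)\le0,\;i=1,\ldots,q\}.
\end{equation}
To treat the first stage like the others, we also write
$\cQ_1^k(x_0):=\uQ_{n_1}^k(x_0)$.

\noindent\rule{\linewidth}{1pt}

\noindent\textbf{Forward StoDCuP \cite{GM}.}

\noindent\rule{\linewidth}{1pt}

\noindent\textbf{Step 0. Initialization.} Choose affine minorants $f_m^0$,
$g_{mi}^0$, $\cQ_t^0$ of $f_m$, $g_{mi}$, $\cQ_t$ ($2\le t\le T$). Set $k=1$.

\smallskip
\noindent\textbf{Step 1. Decisions.} Set $x_{n_0}^k=x_0$. For $t=1,\ldots,T$,
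$n\in\Nodes(t-1)$, and $m\in C(n)$, let $x_m^k$ be an optimal solution of the
problem defining $\uQ_m^{k-1}(x_n^k)$, and put
\[
y_m^k=(x_m^k,x_n^k),\qquad v_m^k=f_m^{k-1}(y_m^k)+\cQ_{t+1}^{k-1}(x_m^k).
\]

\noindent\textbf{Step 2. Cuts.} Sample a scenario, that is, a path
$n_0^k=n_0,n_1^k,\ldots,n_T^k$ in the tree. For $t=1,\ldots,T$, with $n=n_{t-1}^k$:
\begin{itemize}
\item[a)] for every $m\in C(n)$ and every $i$, set
\[
f_m^k=\max\big(f_m^{k-1},\ell_{f_m}(\cdot;y_m^k)\big),\qquad
g_{mi}^k=\max\big(g_{mi}^{k-1},\ell_{g_{mi}}(\cdot;y_m^k)\big);
\]
\item[b)] if $t\ge2$, take a linearization $c_m^k$ of $\uQ_m^{k-1}$ at $x_n^k$ for
every $m\in C(n)$, so that $c_m^k(x_n^k)=v_m^k$, and set
\[
\cQ_t^k=\max\Big(\cQ_t^{k-1},\sum_{m\in C(n)}p_mc_m^k\Big).
\]
\end{itemize}

\noindent\textbf{Step 3.} Increase $k$ by one and return to Step 1.

\noindent\rule{\linewidth}{1pt}

\medskip
Step 2 uses only the decisions at the children of the sampled nodes, and an
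implementation computes only these. The other components of $x^k=(x_m^k)_m$ are
what \cite{GM} calls the simulation of StoDCuP after $k-1$ iterations. Our
assumption on the sampling is the following.

\medskip
\noindent(H2) There is a filtration $(\cF_k)_{k\ge0}$ such that, for every $k\ge1$,
the models of index $k-1$ and the decisions $x^k$ are $\cF_{k-1}$-measurable, while
the $k$th scenario is independent of $\cF_{k-1}$ and has the law of
$(\xi_1,\ldots,\xi_T)$.

\begin{rem}
If the scenarios are drawn independently, as in (H2) of \cite{GM}, and solutions
and linearizations are selected by any fixed rule, then (H2) holds with $\cF_k$
generated by the first $k$ scenarios. Our formulation spells out that $x^k$ is
chosen without looking at the $k$th scenario. The independence argument in the
appendix of \cite{GM} relies on this too, and convergence can fail without it. For
example, take $T=3$, $\cX_1=[-1,1]$, $\cX_2=[-3,3]$, $\cX_3=\{0\}$, the constraint
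$x_2=x_1-\xi_2$ with $\xi_2=\pm1$ equally likely, the costs $f_1=f_2=0$ and
$f_3=x_2^2$, and null initial models. If the first stage tie is always broken by
taking $x_1$ equal to the sampled value of $\xi_2$, then all cuts can be taken to
be zero. The lower bound stays at $0$, whereas the optimal value is $1$.
\end{rem}

\begin{lemma}\label{lm:valid}
Under (H0) and (H1), StoDCuP is well defined, its models are nondecreasing in $k$,
and for all $k\ge0$,
\[
f_m^k\le f_m,\qquad g_{mi}^k\le g_{mi},\qquad
\cQ_t^k\le\cQ_t\quad(t=1,\ldots,T+1).
\]
\end{lemma}

\begin{proof}
Monotonicity is clear from Step 2. Suppose that the models of index $k-1$ are
minorants, as they are for $k=1$. Then \eqref{eq:lp}, written for $k-1$, is a
relaxation of the problem in \eqref{eq:dp}. So its feasible set is nonempty and
compact, and $\uQ_m^{k-1}\le\fQ_m$; in particular $\cQ_1^{k-1}(x_0)\le\cQ_1(x_0)$.
In epigraph form, \eqref{eq:lp} is a linear program in which $x$ enters only the
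right-hand side. By duality, its dual objective at a dual optimal solution for
$x=x_n^k$, viewed as a function of $x$, is a linearization of $\uQ_m^{k-1}$ at
$x_n^k$. Hence iteration $k$ can be carried out. For any choice of the $c_m^k$, we
have $\sum_mp_mc_m^k\le\sum_mp_m\fQ_m=\cQ_t$ by \eqref{eq:average}, and the
functions added in Step 2a) are minorants by definition. So the models of index $k$
are minorants.
\end{proof}

\subsection{Convergence analysis}

The only probabilistic argument that we need is the following one.

\begin{lemma}\label{lm:sampling}
Let $(\cF_k)_{k\ge0}$ be a filtration and let $\pi>0$. For $k\ge1$, let $r^k$ be an
$\cF_{k-1}$-measurable random variable and let $E^k$ be an event of probability
$\pi$ that is independent of $\cF_{k-1}$. Suppose that $r^k\le\delta^k$ on $E^k$,
where the random variables $\delta^k$ tend to $0$ almost surely. Then
$\varlimsup_kr^k\le0$ almost surely.
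\end{lemma}

\begin{proof}
Fix $\eta>0$ and $N\ge1$, and let $\tau=\inf\{k\ge N:r^k>\eta\}$. The event
$\{\tau=k\}$ belongs to $\cF_{k-1}$, so it is independent of $E^k$. The events
$\{\tau=k\}\cap E^k$ are disjoint, and $\delta^k>\eta$ on the $k$th of them.
Therefore
\[
\pi\,\Prob\Big(\varlimsup_kr^k>\eta\Big)\le\pi\,\Prob(\tau<\infty)
=\sum_{k\ge N}\Prob\big(\{\tau=k\}\cap E^k\big)
\le\Prob\Big(\sup_{k\ge N}\delta^k>\eta\Big).
\]
The right-hand side tends to $0$ as $N\to\infty$, and $\eta>0$ is arbitrary.
\end{proof}

Items (i) and (ii) below are the conclusions of \cite[Theorem 3.9]{GM}. Item (iii)
is a by-product of the proof.

\begin{thm}[Convergence of StoDCuP]\label{th:main}
Under (H0), (H1), and (H2), the following statements hold almost surely.
\begin{itemize}
\item[(i)] For $t=1,\ldots,T$, $n\in\Nodes(t-1)$, $m\in C(n)$, and $i=1,\ldots,q$,
\begin{equation}\label{eq:feasible}
\lim_{k\to\infty}\max\big(g_{ti}(x_m^k,x_n^k,\xi_m),0\big)=0.
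\end{equation}
For $t=2,\ldots,T+1$ and $n\in\Nodes(t-1)$,
\begin{equation}\label{eq:gap}
\lim_{k\to\infty}\big[\cQ_t(x_n^k)-\cQ_t^k(x_n^k)\big]=0.
\end{equation}
\item[(ii)] The first stage values
$v_{n_1}^k=f_{n_1}^{k-1}(x_{n_1}^k,x_0)+\cQ_2^{k-1}(x_{n_1}^k)$ converge to
$\cQ_1(x_0)$, and every accumulation point of $(x_{n_1}^k)$ solves the first stage
problem.
\item[(iii)] Every accumulation point $\bar x$ of $(x^k)$ is an optimal policy: for
every node $m$ with parent $n$, $\bar x_m$ solves the problem defining
$\fQ_m(\bar x_n)$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{The residuals vanish.} Let $\delta^k$ be the largest increase, during
iteration $k$, of any model at any point of its polytope. There are finitely many
models, so Lemmas~\ref{lm:valid} and \ref{lm:polytope}(b) give $\delta^k\to0$ on
every run.

For $t=1,\ldots,T$ and $n\in\Nodes(t-1)$, define the residual $r_n^k$ as the largest
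of the numbers
\begin{equation}\label{eq:residuals}
g_{mi}(y_m^k),\qquad f_m(y_m^k)-f_m^{k-1}(y_m^k),\qquad
\sum_{m\in C(n)}p_mv_m^k-\cQ_t^{k-1}(x_n^k),
\end{equation}
where $m\in C(n)$ and $i=1,\ldots,q$. The third number is zero if $t=1$. On the
event $E^k=\{n_{t-1}^k=n\}$, Step 2 gives
\[
g_{mi}(y_m^k)\le g_{mi}^k(y_m^k),\qquad f_m(y_m^k)\le f_m^k(y_m^k),\qquad
\sum_{m\in C(n)}p_mv_m^k\le\cQ_t^k(x_n^k)\quad(\text{if }t\ge2).
\]
Since $g_{mi}^{k-1}(y_m^k)\le0$ by Step 1, it follows that
\begin{equation}\label{eq:key}
r_n^k\le\delta^k\quad\text{on }E^k.
\end{equation}
By (H2), $r_n^k$ is $\cF_{k-1}$-measurable, and $E^k$ is independent of $\cF_{k-1}$
with a positive probability that does not depend on $k$. Lemma~\ref{lm:sampling}
shows that, almost surely,
\begin{equation}\label{eq:vanish}
\varlimsup_{k\to\infty}r_n^k\le0\quad\text{for every node $n$ that is not a leaf.}
\end{equation}
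This contains \eqref{eq:feasible}. From now on we fix a run satisfying
\eqref{eq:vanish}.

\smallskip
\emph{Accumulation points are optimal.} Consider a subsequence along which $x^k$
converges to some $\bar x$. In this part of the proof, all limits are taken along
that subsequence. Let $m$ be a node with parent $n$. By \eqref{eq:vanish}, the
continuity of $g_{mi}$ and $f_m$, and the inequality $f_m^{k-1}\le f_m$, we have
\begin{equation}\label{eq:limit}
\bar x_m\in X_m(\bar x_n),\qquad f_m^{k-1}(y_m^k)\to f_m(\bar x_m,\bar x_n).
\end{equation}
We prove for $t=T+1,\ldots,1$ the statement
\[
\mathcal{H}(t):\qquad\cQ_t^{k-1}(x_n^k)\to\cQ_t(\bar x_n)
\quad\text{for every }n\in\Nodes(t-1).
\]
It is trivial for $t=T+1$. If $\mathcal{H}(t+1)$ holds and $n\in\Nodes(t-1)$, then
\begin{equation}\label{eq:chain}
\begin{aligned}
\varliminf\,\cQ_t^{k-1}(x_n^k)
&\ge\lim\sum_{m\in C(n)}p_mv_m^k
&&\text{by \eqref{eq:vanish}}\\
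&=\sum_{m\in C(n)}p_m\big[f_m(\bar x_m,\bar x_n)+\cQ_{t+1}(\bar x_m)\big]
&&\text{by \eqref{eq:limit} and $\mathcal{H}(t+1)$}\\
&\ge\sum_{m\in C(n)}p_m\fQ_m(\bar x_n)=\cQ_t(\bar x_n)
&&\text{since $\bar x_m\in X_m(\bar x_n)$}\\
&\ge\varlimsup\,\cQ_t^{k-1}(x_n^k)
&&\text{by Lemmas \ref{lm:continuous} and \ref{lm:valid}.}
\end{aligned}
\end{equation}
Hence equality holds throughout, which proves $\mathcal{H}(t)$. As all $p_m$ are
positive, equality in the third line means that each $\bar x_m$ is optimal. This
proves (iii).

\smallskip
\emph{The whole sequence.} The vectors $x^k$ lie in a compact set, so every
subsequence has a further subsequence of the kind just considered. By
$\mathcal{H}(t)$ and the continuity of $\cQ_t$, we deduce that
$\cQ_t(x_n^k)-\cQ_t^{k-1}(x_n^k)\to0$ along the whole sequence. For $t\ge2$ this
gives \eqref{eq:gap}, because $\cQ_t^{k-1}\le\cQ_t^k\le\cQ_t$. For $t=1$ it gives
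$v_{n_1}^k=\cQ_1^{k-1}(x_0)\to\cQ_1(x_0)$. Finally, by compactness, every
accumulation point of $(x_{n_1}^k)$ is a component of an accumulation point of
$(x^k)$, so the rest of (ii) follows from (iii).
\end{proof}

\begin{rem}
Assumption (H1) allows cost-to-go functions that are not Lipschitz continuous. With
$T=2$, $\cX_1=\cX_2=[0,1]$, second stage cost $-x_2$, and the constraint
$x_2^2-x_1\le0$, we have $\cQ_2(x_1)=-\sqrt{x_1}$. Theorem~\ref{th:main} applies to
this problem, while (H1)-Sto of \cite{GM} fails.
\end{rem}

\section{Inexact cuts in StoDCuP}\label{sec:inexact}

Inexact StoDCuP \cite[Section 4]{GM} depends on tolerances $\varepsilon_t^k\ge0$ and
differs from StoDCuP in two places. In Step 1, $x_m^k$ is a feasible
$\varepsilon_t^k$-optimal solution of its linear program. In Step 2b), $c_m^k$ is
the dual objective, as a function of $x$, at a feasible $\varepsilon_t^k$-optimal
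solution of the dual program for $x=x_n^k$. By weak duality, $c_m^k$ is still an
affine minorant of $\uQ_m^{k-1}$. The identity $c_m^k(x_n^k)=v_m^k$ is replaced by
\begin{equation}\label{eq:inexact}
0\le v_m^k-\uQ_m^{k-1}(x_n^k)\le\varepsilon_t^k,\qquad
0\le\uQ_m^{k-1}(x_n^k)-c_m^k(x_n^k)\le\varepsilon_t^k.
\end{equation}
The next result contains \cite[Theorem 4.3]{GM}.

\begin{thm}[Convergence of Inexact StoDCuP]
Assume (H0), (H1), (H2), and $\varepsilon_t^k\to0$ as $k\to\infty$ for each $t$.
Then statements (i)--(iii) of Theorem~\ref{th:main} hold almost surely for Inexact
StoDCuP.
\end{thm}

\begin{proof}
Lemma~\ref{lm:valid} still holds, since its inequalities require only
$c_m^k\le\uQ_m^{k-1}$. So $\delta^k\to0$, and the first two numbers in
\eqref{eq:residuals} are at most $\delta^k$ on $E^k$, as before. By
\eqref{eq:inexact}, the third is at most $\varepsilon_1^k$ if $t=1$, and at most
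$\delta^k+2\varepsilon_t^k$ on $E^k$ if $t\ge2$. Thus \eqref{eq:key} holds with
$\delta^k+2\varepsilon_t^k$ in place of $\delta^k$, and Lemma~\ref{lm:sampling} again
yields \eqref{eq:vanish}. After \eqref{eq:vanish}, the proof of
Theorem~\ref{th:main} uses exactness only in the identity
$v_{n_1}^k=\cQ_1^{k-1}(x_0)$, whose two sides now differ by at most
$\varepsilon_1^k\to0$.
\end{proof}

\section{Conclusion}

The convergence of StoDCuP, exact or inexact, follows from two facts: the increments
of its models vanish uniformly, and at each iteration every residual has a fixed
chance of producing such an increment. The proof needs only relatively complete
recourse and shows that all accumulation points of the computed policies are
optimal. It is qualitative and gives no rate. A natural question is whether, under
Lipschitz assumptions, the bounds of \cite{Lec} extend to the infeasible trial
points of StoDCuP.

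\end{document}
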